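# Stockout-Based Substitution under Markov Chain Choice: Sharp Fluid Guarantees for Every Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who stocks inventory once and then shows every in-stock product to each arriving customer. Such inventories are usually planned with deterministic fluid models. Multiplicative guarantees that hold for every inventory vector were known for the Multinomial Logit (MNL) model, and they fail for general ranking models. We establish them for all Markov chain choice models. First, for every inventory and every number of customers, each product sells in expectation at least half of its fluid sales. The constant is optimal. Second, the seller can nearly dispense with assortment control. Withholding some inventory at the outset secures one half of the choice-based LP bound for demand with an increasing failure rate, which is optimal. For a fixed horizon it secures a fraction $1-1/\sqrt{2c_{\min}}$, where $c_{\min}$ is the smallest positive inventory. This loss is of the same order as that of the best adaptive policy. We derive consequences for polymatroid constraints, arbitrary demand distributions and ordering costs. Under nested logit choice, neither comparison admits any positive constant.

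## 1. Introduction

In dynamic assortment optimization without personalization (DA), a seller chooses initial inventories and customers then choose among the products that remain. Every stockout changes the demand for the other products. Since this process is hard to analyze, it is commonly replaced by one of two proxies. The *fluid process* removes the randomness of customer choices. The *choice-based deterministic linear program* (CDLP) also lets the seller hide products.

Sun, Udwani and Shen (2024), henceforth SUS, call the two resulting errors the *stochasticity gap* and the *personalization gap*. Under MNL choice they bound both by constants for every inventory vector. This uniformity matters. It separates the stochastic analysis from the inventory constraints, and it certifies a fluid plan however the plan was obtained.

Their proofs rely on independence of irrelevant alternatives. They also construct a ranking model in which stochastic revenue is a vanishing fraction of fluid revenue, and they ask whether their framework extends to Markov chain and nested logit choice. We show that its gap bounds extend to all Markov chain models and fail for nested logit.

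### 1.1. Main Results

Table 1 summarizes the results. Here $T$ is the number of customers, $\mu$ is its mean, and IFR stands for increasing failure rate.

| Comparison | MNL (SUS) | Markov chain | Nested logit |
|---|---|---|---|
| Sales of each product against its fluid sales | $1-\frac1e$ | **$\frac12$, tight** (Thm. 1) | 0 (Thm. 5) |
| Best inventory $x\le c$ against the CDLP at $c$, fixed $T$ | $(1-\frac1e)\frac{T}{T+1}$ | **$\max\{\frac12,1-\frac1{\sqrt{2c_{\min}}}\}$** (Thm. 2) | 0 (Thm. 5) |
| The same, IFR $T$ | $\frac1e\cdot\frac{\mu}{\mu+1}$ | **$\frac12$, tight** (Thm. 2) | 0 (Thm. 5) |

*Table 1. Worst-case ratios. The last two columns are new.*

Theorem 1 is a statement about medians. If the fluid process sells $k$ units of a product, then the stochastic process sells at least $k$ with probability at least $1/2$. This holds even if demand reaches the product only after arbitrarily many stockouts. As a special case, internal diffusion-limited aggregation dominates half of the divisible sandpile, site by site, on every infinite connected locally finite graph (Corollary 1).

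Theorem 2 also holds product by product, and its constants do not depend on the number of products or on prices. Even fully adaptive policies can lose a fraction asymptotic to $1/\sqrt{2\pi c_{\min}}$ of the CDLP value. Thus, for large inventories, giving up all control during the season raises the worst-case loss by a factor of at most about $\sqrt\pi$.

There are three further consequences for Markov chain choice:

- DA with IFR demand has a constant-factor approximation under any polymatroid constraint (Theorem 3).
- For every demand distribution and every downward-closed constraint, the stochastic and fluid optima agree within constant factors (Theorem 4). The CDLP has an unbounded gap in this generality.
- With ordering costs, we obtain a nonasymptotic profit guarantee (Corollary 2).

### 1.2. Key Technical Ideas

Both main theorems start from a conservation law. Fix a product $i$, and weight each purchase by the probability that the customer would have gone on to reach $i$. While $i$ is in stock, the expected weight of a customer's choice does not depend on the assortment.

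**The stochasticity gap.** The other products have finite inventories, so they can absorb only a limited total weight. This bounds the mean demand for $i$ from below. It says little about sales, because demand can fluctuate on a scale far above the inventory of $i$.

We therefore represent inventory by tokens, attach an independent exponential variable to each token, and track a tail probability of their weighted sum. This probability is a supermartingale as customers remove tokens. Theorem 1 then reduces to an inequality for sums of exponentials, which we prove by contour integration.

**The personalization gap.** We calibrate randomized inventories so that every product sells the same fraction $\beta$ of its CDLP target. By the conservation law, the demand left for $i$ then exceeds its target by a fraction $1-\beta$ of all the traffic that could reach $i$. The variance of this demand is at most twice that traffic. The traffic cancels in the final estimate, which is why the bound does not depend on the size of the instance.

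### 1.3. Related Work

Mahajan and van Ryzin (2001) formulated inventory planning under dynamic substitution. For MNL choice, Aouad, Levi and Segev (2018) gave a constant-factor algorithm. Aouad and Segev (2023) gave an approximation scheme whose running time depends on the range of the weights.

Under a single cardinality constraint, Feldman, Huang and Zhang (2026) turn an $\alpha$-approximation for static assortment optimization into guarantees of $0.486\alpha$ for fixed horizons and $0.4328\alpha$ for IFR horizons. Their result covers all substitutable models. It uses the freedom to reallocate capacity among products, and so does not compare the processes at a given inventory vector. Sun and Udwani (2026) treat uniform prices and arbitrary demand, including Markov chain choice. They also report MNL guarantees of $1-1/e-\epsilon$ for fixed horizons and $1/2-\epsilon$ for IFR horizons, due to Zuo et al. We do not improve these cardinality-constrained ratios.

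The Markov chain model is due to Blanchet, Gallego and Goyal (2016). Our conservation law is a dual form of the balance equations of Feldman and Topaloglu (2017). Mouchtaki et al. (2021) and Zhang, Ma and Topaloglu (2025) bound total regret additively, which gives no multiplicative guarantee for a low-volume product. Ma, Simchi-Levi and Zhao (2021) obtain multiplicative guarantees with calendars that change the assortment during the season.

Several of our tools come from other areas:

- Hitting-probability arguments are central to the study of internal aggregation (Lawler, Bramson and Griffeath 1992; Jerison, Levine and Sheffield 2012).
- Our potential is a tail probability of a Dirichlet average, as in the statistic of Gaffke (2005). Its one-step identity is a form of the B-spline recurrence (Micchelli 1980).
- Lemma 4 extends the binomial median inequality (Jogdeo and Samuels 1968). Tang (2024) used the same type of contour to study sections of a simplex.
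- Calibrating to a common fraction of an LP solution is familiar from online rounding (Alaei 2014).

### 1.4. Outline

Section 2 presents the model and two structural lemmas. Sections 3 and 4 bound the two gaps. Section 5 gives the extensions and the nested logit counterexample, and Section 6 concludes. The longer calculations are in the appendices.

## 2. Model, Fluid Relaxations and Structural Properties

### 2.1. Problem Formulation

Let $N=\{1,\dots,n\}$ be the products, with prices $r_i\ge0$. Each customer independently draws a trajectory of a Markov chain on $N\cup\{0\}$ with a fixed initial distribution. State $0$, the outside option, is absorbing and is reached almost surely from every state. When offered $S$, the customer chooses the first state of her trajectory that lies in $S\cup\{0\}$. We write $\phi(i,S)$ for the choice probabilities. MNL is a special case.

The number of customers $T$ is independent of the trajectories and has mean $\mu\in(0,\infty)$. Starting from inventory $x\in\mathbb Z_+^n$, every customer sees all products in stock. Let $Y_i(x,T)$ be the number of units of $i$ sold, and let
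$$f(x,T)=\sum_i r_i\,\mathbb E\,Y_i(x,T),$$
where the expectation includes $T$. The DA problem maximizes $f$ over a finite downward-closed set $\mathcal F\subseteq\mathbb Z_+^n$.

We call $T$ *NBUE* (new better than used in expectation) if
$$\mathbb E(T-t)^+\le\mu\,\mathbb P(T\ge t)\qquad\text{for all integers }t\ge1.\tag{1}$$
An IFR distribution satisfies $\mathbb P(T\ge t+k)\le\mathbb P(T\ge t)\mathbb P(T\ge k)$. Summing over $k\ge1$ gives (1). In particular, deterministic, Poisson and geometric horizons are NBUE.

### 2.2. Fluid Objectives

In the fluid process started from $x\in\mathbb R_+^n$, each product $i$ in the current in-stock set $S$ is consumed at rate $\phi(i,S)$. Let $Z_i^{\rm FP}(x,t)$ be its consumption by time $t$, and let $f^{\rm FP}(x,t)=\sum_i r_iZ^{\rm FP}_i(x,t)$.

A *CDLP sales vector* has the form $y_i=\mu\sum_S w(S)\phi(i,S)$, where $w$ is a probability distribution over assortments. The CDLP value $f^{\rm LP}(c,\mu)$ is the maximum of $r\cdot y$ over such vectors with $y\le c$. The expected sales of any nonanticipating assortment policy form a CDLP sales vector. Hence $f^{\rm LP}(c,\mu)$ bounds the revenue of every such policy that starts from $c$.

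### 2.3. Key Structural Properties

Let $D_i(x,T)$, the *demand* for $i$, be its sales when $x_i$ is replaced by $\infty$.

**Lemma 1 (Monotonicity).** *On every sample path, $Y_i=\min\{x_i,D_i\}$, and $D_i$ is nonincreasing in $x_j$ for each $j\ne i$. The same holds in the fluid process.*

*Proof.* The systems with inventories $x_i$ and $\infty$ agree until $x_i$ units are sold, which gives the identity.

Now run two systems from $x\le x'$ with the same customers. If a customer buys $j$ in the larger system and $j$ is in stock in the smaller one, she buys $j$ there too. By induction the remaining inventories stay ordered. If $i$ is unlimited in both systems, every sale of $i$ in the larger one is therefore a sale in the smaller one.

For the fluid process, use the same induction over the intervals between stockouts. A product in stock in both systems is consumed at least as fast in the smaller one. ∎

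Fix $i$ and a set $F\subseteq N\setminus\{i\}$. Consider the event that the first state of a trajectory outside $F$ is $i$. Let $h_j^F$ be its probability for a trajectory started at $j$, and $p^F$ its probability for a new customer. Thus $h_i^F=1$, and $h_j^F=0$ for $j\notin F\cup\{i\}$.

**Lemma 2 (Conservation).** *For every $S$ containing $i$,*
$$\sum_{j\in S}h_j^F\phi(j,S)\ge p^F,$$
*with equality if $S\supseteq N\setminus F$.*

*Proof.* Let $\sigma$ be the first visit to $S\cup\{0\}$. By the strong Markov property, the left side is the probability that the trajectory, viewed from time $\sigma$ on, first leaves $F$ at $i$. If the whole trajectory first leaves $F$ at $i$, then $\sigma$ is no later than that exit, so this event occurs. If $S\supseteq N\setminus F$, then $\sigma$ is never later than the exit, and the two events coincide. ∎

For $F=N\setminus\{i\}$ we write $h_{ji}$ and $p_i$. These are the probabilities of ever visiting $i$. We have
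$$\sum_{j\in S}h_{ji}\phi(j,S)\le p_i\quad\text{for all }S,\qquad\text{with equality if }i\in S,\tag{2}$$
because the left side is the probability of visiting $i$ at or after time $\sigma$. Put $m_i=\mu p_i$. By (2), every CDLP sales vector lies in the polytope
$$Q=\Big\{y\ge0:\ \sum_jh_{ji}y_j\le m_i\ \text{ for all }i\Big\}.$$
In particular $m_ie_i\in Q$, where $e_i$ is the $i$th unit vector.

## 3. The Stochasticity Gap

**Theorem 1.** *Consider any Markov chain choice model, inventory $x\in\mathbb Z_+^n$, deterministic horizon $T$ and product $i$. Let $z=Z_i^{\rm FP}(x,T)$. Then*
$$\mathbb P\big(Y_i(x,T)\ge k\big)\ge\tfrac12\min\{1,\,z-k+1\},\qquad k=1,\dots,\lceil z\rceil.$$
*Consequently $\mathbb E\,Y_i(x,T)\ge z/2$. The constant $1/2$ is best possible.*

### 3.1. A Potential Function

Fix $p>0$, and let $E_0,E_1,\dots$ be independent exponential variables with mean one. For a finite list $\mathbf t=(t_l)$ of reals, define
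$$\Phi(\mathbf t)=\mathbb P\Big(\sum_l(t_l-p)E_l>0\Big).$$
Write $\mathbf t_{-l}$ for the list with entry $l$ deleted.

**Lemma 3 (Removal).** *If $(\alpha_l)$ is a probability vector with $\sum_l\alpha_lt_l\ge p$, then $\sum_l\alpha_l\Phi(\mathbf t_{-l})\le\Phi(\mathbf t)$.*

*Proof.* Let $a_l=t_l-p$ and $W=\sum_la_lE_l$. Let $\psi$ be smooth, bounded and nondecreasing, with bounded derivative. Integration by parts in $E_l$ gives
$$\mathbb E\psi(W)-\mathbb E\psi(W-a_lE_l)=a_l\,\mathbb E\psi'(W).$$
The $\alpha$-average of the right side is nonnegative. Now let $\psi$ increase to the indicator of $(0,\infty)$. ∎

**Lemma 4 (Median inequality).** *If $t_1,\dots,t_T\ge0$ and $\sum_lt_l\le pT$, then $\Phi(0,t_1,\dots,t_T)\le1/2$.*

The proof, in Appendix A, writes $\pi\Phi$ as an average of angles and shows that none of them exceeds $\pi/2$.

### 3.2. Proof of Theorem 1

Assume $z>0$, since otherwise there is nothing to prove.

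**Step 1: a certificate from the fluid process.** Let $t^*$ be the smaller of $T$ and the fluid stockout time of $i$. Let
$$F=\{j\ne i: Z_j^{\rm FP}(x,t^*)=x_j\}.$$
Write $h=h^F$, $p=p^F$ and $C=\sum_{j\in F}x_j$. Before time $t^*$ the fluid assortment contains $N\setminus F$. Integrating the equality in Lemma 2, and separately counting customers, gives
$$z+\sum_{j\in F}h_jx_j=pt^*\le pT,\qquad z+C\le T.\tag{3}$$
In particular $p>0$. Fix $1\le k\le\lceil z\rceil$. By integrality, $k\le x_i$ and $k+C\le T$.

If $p=1$, Lemma 2 shows that every customer buys from $F\cup\{i\}$ while $i$ is in stock. Then $Y_i\ge\min\{x_i,T-C\}\ge k$ almost surely. So assume $p<1$.

**Step 2: tokens.** Create $T+1$ tokens:

- one token of value $1$ for each of the first $k$ units of $i$, called *special* tokens;
- one token of value $h_j$ for each unit of each $j\in F$;
- $T+1-k-C\ge1$ further tokens of value $0$.

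Let $\mathbf t$ be the list of their values. Run the stochastic process, stopping at the $k$th sale of $i$ or after $T$ customers.

Each customer removes exactly one token. If she buys a unit whose token is still present, she removes that token. Otherwise she removes a token of smallest value, and takes a special token only if no other token remains.

If she chooses $j$, the removed value is at least $h_j$. This needs checking only when the token of her unit has already been removed. That token had the smallest value at the time, so every remaining token has value at least $h_j$.

Until we stop, $i$ is in stock. By Lemma 2, the conditional mean of the removed value is at least $p$. By Lemma 3, $\Phi$ of the remaining tokens is a nonnegative supermartingale.

Suppose $Y_i<k$. Then $T$ tokens are removed, and the remaining one is special. Indeed, either some special token was never removed, or one was removed by the second rule, at which point only special tokens were left. Since $\Phi(1)=1$, optional stopping gives
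$$\mathbb P(Y_i<k)\le\Phi(\mathbf t).\tag{4}$$

**Step 3: evaluating the potential.** If $k\le z$, the token values sum to at most $pT$ by (3), and one of them is zero. Lemma 4 gives $\Phi(\mathbf t)\le1/2$.

Otherwise let $\delta=z-k+1\in(0,1)$. Form $\mathbf t'$ by lowering one special token from $1$ to $\delta$. Then $\Phi(\mathbf t')\le1/2$, again by (3) and Lemma 4.

In the sum defining $\Phi(\mathbf t)$, this token and a zero token together contribute
$$(1-p)E-pE'=(U-p)(E+E'),$$
where $U=E/(E+E')$ is uniform on $[0,1]$ and independent of $E+E'$. For $\mathbf t'$ they contribute $(\delta U-p)(E+E')$. Conditionally on $U\le\delta$, the first expression has the law of the second. Hence
$$1-\Phi(\mathbf t)\ge\delta\big(1-\Phi(\mathbf t')\big)\ge\delta/2.$$
With (4), this proves the tail bound. Summing over $k$ gives $\mathbb EY_i\ge z/2$.

**Step 4: tightness.** Let a trajectory be $1\to2\to0$ with probability $1/2$, and let it start at $0$ otherwise. Take $x=(L-1,1)$ and $T=2L$. The fluid process sells the unit of product 2. The stochastic process sells it with probability $\mathbb P(\mathrm{Bin}(2L,\frac12)\ge L)$, which tends to $1/2$. ∎

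### 3.3. Internal Aggregation

In internal diffusion-limited aggregation, $T$ random walks leave a common origin one at a time, and each occupies the first vacant vertex it visits. In the divisible sandpile, mass $T$ starts at the origin. Each vertex keeps up to one unit and spreads its excess equally among its neighbors.

**Corollary 1.** *On any infinite, connected, locally finite graph, each vertex is occupied with probability at least half of its final sandpile mass.*

*Proof.* Regard the vertices within distance $T$ of the origin as products with one unit each, and merge all other vertices into state $0$. The aggregation is then the DA process. The fluid process emits mass only from full vertices and ends with no excess. By the abelian property of the divisible sandpile (Levine and Peres 2009), it ends in the final sandpile configuration. Apply Theorem 1. ∎

## 4. The Personalization Gap

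We now compare with the CDLP. Given an inventory $c$, the seller may put out any $x\le c$ and takes no further action.

For $s\in\mathbb R_+^n$, let $X(s)$ round each coordinate independently to its floor or ceiling, with mean $s$. Put
$$z_i(s)=\mathbb E\,Y_i(X(s),T).$$
By Lemma 1, $z_i$ is continuous, nonincreasing in $s_j$ for $j\neq i$, and concave and nondecreasing in $s_i$. Also $0\le z_i(s)\le s_i$.

**Theorem 2.** *Let $c\in\mathbb Z_+^n$ have smallest positive entry $c_{\min}$. Set*
$$\beta=\tfrac12\ \text{ if $T$ is NBUE},\qquad\beta=\max\Big\{\tfrac12,\,1-\tfrac1{\sqrt{2c_{\min}}}\Big\}\ \text{ if $T$ is deterministic}.$$
*For every $y\in Q$ with $y\le c$, there is $s\le c$ with $z(s)=\beta y$. In particular,*
$$\max_{x\le c}f(x,T)\ge\beta f^{\rm LP}(c,\mu).$$
*If $\mu\ge1$ and $T$ can be sampled, a randomized algorithm finds, with high probability, $s\le c$ with $z(s)\ge(1-\epsilon)\beta y$. Its expected running time is polynomial in the input size, $\mu$ and $1/\epsilon$.*

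A single product shows how little can be improved. With geometric demand, no policy can guarantee more than $1/2$ (SUS). With $T\to\infty$ and purchase probability $c/T$, the best ratio tends to $1-c^ce^{-c}/c!$, and $c^ce^{-c}/c!\sim1/\sqrt{2\pi c}$.

### 4.1. The Demand Left for One Product

**Lemma 5.** *Fix $s$ and $i$, and let $D=D_i(X(s),T)$.*

1. *If $y\in Q$, $\beta\in(0,1)$ and $z_j(s)\le\beta y_j$ for all $j\ne i$, then $\mathbb ED\ge\beta y_i+(1-\beta)m_i$.*
2. *If $T$ is NBUE, then $\mathbb E\min\{k,D\}\ge\frac{k}{k+m_i}\mathbb ED$ for every integer $k\ge1$.*
3. *If $T$ is deterministic, then $\operatorname{Var}D\le2m_i$.*

*Proof.* (1) Let $Y_j^\infty$ be the sales of $j$ when $i$ is unlimited. Summing (2) over customers gives
$$\mathbb ED+\sum_{j\ne i}h_{ji}\,\mathbb EY_j^\infty=m_i.\tag{5}$$
By Lemma 1, $\mathbb EY_j^\infty\le z_j(s)\le\beta y_j$. Since $y\in Q$, the sum in (5) is at most $\beta(m_i-y_i)$.

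(2) In an infinite sequence of customers, let $\tau$ be the index of the $k$th buyer of $i$. It is independent of $T$. Each later customer buys $i$ with conditional probability at most $p_i$. By (1),
$$\mathbb E(D-k)^+\le p_i\,\mathbb E(T-\tau)^+\le m_i\,\mathbb P(D\ge k)\le\frac{m_i}{k}\,\mathbb E\min\{k,D\}.$$
Add $\mathbb E\min\{k,D\}$ to both sides.

Part (3) is proved in Appendix B. ∎

Call a triple $(c,y,\beta)$ with $y\in Q$ *admissible* if, for all $0\le s\le c$ and all $i$,
$$s_i=c_i\ \text{ and }\ z_j(s)\le\beta y_j\ \text{ for all }j\ne i\quad\Longrightarrow\quad z_i(s)\ge\beta y_i.$$
In words, a fully stocked product meets its target whenever no other product exceeds its own. Let $\ell_i$ be the piecewise linear interpolation of $k\mapsto\min\{k,m_i\}$ between the nonnegative integers.

**Lemma 6.** *A triple with $y\in Q$ is admissible in each of the following cases.*

- *(a) $T$ is NBUE, $c$ is integral, $y\le c$, and $\beta=1/2$.*
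- *(b) $T$ is deterministic, $c$ is integral, and $c_i\ge\beta y_i+\frac1{2(1-\beta)}$ whenever $y_i>0$.*
- *(c) $T$ is NBUE, $y_i\le\ell_i(c_i)$ for all $i$, and $\beta=1/3$.*

*Proof.* We may assume $y_i>0$. We use Lemma 5 throughout.

(a) Since $c_i\ge y_i$,
$$z_i(s)\ge\frac{c_i}{c_i+m_i}\cdot\frac{y_i+m_i}{2}\ge\frac{y_i}2.$$

(b) Let $A=\mathbb ED-\beta y_i$ and $B=c_i-\beta y_i$. Then $A\ge(1-\beta)m_i$, so $4AB\ge2m_i\ge\operatorname{Var}D$. As in Scarf (1958), the Cauchy–Schwarz inequality gives
$$\mathbb E|D-c_i|\le\sqrt{\operatorname{Var}D+(A-B)^2}\le A+B.$$
Therefore $z_i(s)=\frac12(\mathbb ED+c_i-\mathbb E|D-c_i|)\ge\beta y_i$.

(c) For every integer $k\ge0$,
$$\mathbb E\min\{k,D\}\ge\frac23\cdot\frac{km_i}{k+m_i}\ge\frac13\min\{k,m_i\}.$$
Average over the rounding of $c_i$, which is independent of $D$. ∎

### 4.2. Calibrating the Inventory

**Algorithm 1 (Calibration).** The input is an admissible triple $(c,y,\beta)$ with $y\le c$, and $\epsilon\in(0,1/4)$.

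1. Set $s=\beta y$. Ignore products with $y_i=0$.
2. Estimate each $z_i(s)$ by simulation, to within $\epsilon\beta y_i$.
3. If some $i$ has $s_i<c_i$ and an estimate of at most $(1-2\epsilon)\beta y_i$, replace $s_i$ by $\min\{c_i,(1+\epsilon)s_i\}$ and return to step 2.
4. Otherwise output $s$.

**Lemma 7.** *If $(c,y,\beta)$ is admissible, then $z(s)=\beta y$ for some $0\le s\le c$. Suppose in addition that $T$ is NBUE, $\mu\ge1$, $\beta\ge1/3$, and*
$$\tfrac\epsilon n\min\{\lceil c_i\rceil,m_i\}\le y_i\le c_i\qquad\text{for all }i.\tag{6}$$
*Then, with high probability, Algorithm 1 returns $s$ with $z(s)\ge(1-3\epsilon)\beta y$, within the time stated in Theorem 2.*

*Proof of the first claim.* Maximize $\sum_is_i$ over the nonempty compact set $\{0\le s\le c: z(s)\le\beta y\}$. Suppose $z_i(s)<\beta y_i$ at a maximizer. By admissibility, $s_i<c_i$. A small increase in $s_i$ keeps $z_i$ below its target and does not raise any other $z_j$. This contradicts maximality. ∎

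The second claim is proved in Appendix C.

*Proof of Theorem 2.* For $\beta=1/2$, use Lemma 6(a). For $\beta=1-1/\sqrt{2c_{\min}}$, every $i$ with $y_i>0$ satisfies
$$c_i-\beta y_i\ge(1-\beta)c_{\min}=\frac1{2(1-\beta)},$$
so Lemma 6(b) applies. Lemma 7 gives $s$. Since $X(s)\le c$, taking $y$ to be an optimal CDLP sales vector proves the revenue bound.

For the algorithm, replace $y$ by
$$(1-\epsilon)y+\frac\epsilon n\sum_i\min\{c_i,m_i\}e_i.$$
This vector lies in $Q$ and satisfies (6). Apply Lemma 7 and rescale $\epsilon$. ∎

Thus, for any downward-closed $\mathcal F$ and NBUE demand, an $\alpha$-approximation for $\max_{c\in\mathcal F}f^{\rm LP}(c,\mu)$ gives an $(\alpha/2-\epsilon)$-approximation for DA. With the first-stage algorithm of SUS, this raises their guarantee for MNL choice with a budget constraint and IFR demand from $0.188-\epsilon$ to $0.316-\epsilon$, at the running time of Theorem 2.

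## 5. Extensions and Limits

### 5.1. Polymatroid Constraints

Let $\mathcal F$ be the set of integer points of an integral polymatroid $P$, given by a rank oracle. This covers, for example, product supply limits together with nested capacities for categories, shelves and the store.

**Theorem 3.** *For Markov chain choice and NBUE demand, DA over $\mathcal F$ has a randomized $\big(\frac13(1-\frac1e)-\epsilon\big)$-approximation, under the computational conventions of Theorem 2.*

*Proof.* Solve the linear program
$$\max\{r\cdot y:\ c\in P,\ y\in Q,\ y_i\le\ell_i(c_i)\text{ for all }i\}.$$
An optimal DA inventory, together with its expected sales, is feasible for this program.

Let $\hat c_i=\max\{k:ke_i\in P\}$. Mix the optimal solution with the $n$ feasible points $(\hat c_ie_i,\min\{\hat c_i,m_i\}e_i)$, each with weight $\epsilon/n$. Then (6) holds. Lemmas 6(c) and 7 give $s\in P$ with $z(s)\ge(1-3\epsilon)y/3$.

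It remains to make the rounding feasible. The sets $A$ with $\lfloor s\rfloor+\mathbf 1_A\in P$ form a matroid whose polytope contains $s-\lfloor s\rfloor$. Let $R$ be the set of coordinates that $X(s)$ rounds up. Chekuri, Vondrák and Zenklusen (2014) give an efficient rule that keeps an independent subset of $R$ and has two properties:

- Conditionally on $i\in R$, it keeps $i$ with probability at least $1-1/e-\epsilon$.
- For $R\ni i$, the probability of keeping $i$ is nonincreasing in $R$.

Round up only the kept coordinates. By Lemma 1, the sales of $i$ are at least
$$\min\{\lfloor s_i\rfloor,D\}+\mathbf 1\{i\text{ is kept}\}\,\mathbf 1\{D>\lfloor s_i\rfloor\},\qquad D=D_i(X(s),T).$$
Given $R\ni i$, the two indicators are independent, and both have means that are nonincreasing in $R$. By Harris's inequality, the expected sales are at least $(1-1/e-\epsilon)z_i(s)$. Rescale $\epsilon$. ∎

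### 5.2. Arbitrary Distributions of $T$

Without (1), the CDLP can be arbitrarily loose, even under MNL choice.

**Example 1.** Let $M=4J$. For $j=1,\dots,J$, product $j$ has MNL weight $M^j$, price $M^{-j}$ and supply $c_j=M^{2j}$. The outside option has weight one. Let $T=M^{2j}$ with probability $\kappa M^{-j}$, where $\kappa$ normalizes. Offering only product $j$ in scenario $j$ shows that $\mathbb Ef^{\rm LP}(c,T)\ge\kappa J/2$.

Fix $x\le c$, and let $j^*$ be the largest index with $x_j\ge c_j/M$, if there is one. In scenario $j$, the products other than $j$ earn at most $3M^{j-1}$. Unless $j=j^*$, product $j$ earns at most $M^{j-1}$ in expectation: either $x_j<c_j/M$, or the heavier product $j^*$ stays in stock throughout. Hence $f(x,T)\le\kappa(1+4J/M)=2\kappa$.

The fluid process has no such defect. Let $\mathrm{OPT}=\max_{x\in\mathcal F}f(x,T)$ and $\mathrm{FP}=\max_{x\in\mathcal F}\mathbb Ef^{\rm FP}(x,T)$.

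**Theorem 4.** *For every Markov chain choice model, every distribution of $T$ and every downward-closed $\mathcal F$,*
$$\tfrac12\mathrm{FP}\le\mathrm{OPT}\le2e\,\mathrm{FP}.$$
*An $\alpha$-approximate solution of the fluid problem is an $\alpha/(4e)$-approximate solution of DA.*

*Proof.* By Theorem 1, $f(x,T)\ge\frac12\mathbb Ef^{\rm FP}(x,T)$ for every $x$. It remains to prove the upper bound. We use the inequalities $1/e\le\mathbb P(\mathrm{Pois}(k)<k)\le1/2$ for integers $k\ge1$ (Teicher 1955).

Fix $c\in\mathcal F$. Take independent unit-rate Poisson processes $\mathcal N_j$. Let $\Gamma_j$ be the time of the $c_j$th jump of $\mathcal N_j$, with $\Gamma_j=0$ if $c_j=0$. Put $\Lambda_j(t)=Z_j^{\rm FP}(\Gamma,t)$.

Product $j$ is in stock in this fluid process exactly when $\mathcal N_j(\Lambda_j(t))<c_j$. So $(\mathcal N_j(\Lambda_j(t)))_j$ is the random time-change representation of the sales process under unit-rate Poisson arrivals (Ethier and Kurtz 1986, Chapter 6), and $\Lambda_j$ is its compensator. For integers $t\ge0$, it follows that
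$$\mathbb EZ_i^{\rm FP}(\Gamma,t)=\mathbb EY_i(c,\mathrm{Pois}(t))\ge\tfrac12\mathbb EY_i(c,t).\tag{7}$$

Let $\xi_j=\min\{c_j,\lfloor\Gamma_j\rfloor\}$, so that $\xi\in\mathcal F$ and $\xi\le\Gamma$. Let $d$ be the fluid demand for $i$ by time $t$ when the other inventories are $\Gamma_j$. It is independent of $\Gamma_i$. By Lemma 1 and Jensen's inequality,
$$\mathbb EZ_i^{\rm FP}(\xi,t)\ge\mathbb P(\Gamma_i\ge c_i)\,\mathbb E\min\{c_i,d\}\ge\tfrac1e\,\mathbb E\min\{\Gamma_i,d\}=\tfrac1e\,\mathbb EZ_i^{\rm FP}(\Gamma,t).$$
Combine this with (7), weight by prices, and average over $t=T$. ∎

### 5.3. Ordering Costs

Let $T$ be deterministic, and let each stocked unit of $i$ cost $b_i>0$. The value $\Pi=\max_{y\in Q}(r-b)\cdot y$ bounds the expected profit of every inventory and every assortment policy. Let $y$ attain it, and let $B=\sum_{i:y_i>0}b_i$ be the cost of one unit of each product used.

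**Corollary 2.** *Some inventory earns expected profit at least $\Pi-\sqrt{2B\Pi}-B$ with no assortment control.*

*Proof.* We may assume $0<B<2\Pi$, since otherwise the empty inventory suffices. Let $\delta=\sqrt{B/(2\Pi)}$ and $\beta=1-\delta$. Set $c_i=\lceil\beta y_i+1/(2\delta)\rceil$ if $y_i>0$, and $c_i=0$ otherwise. Lemmas 6(b) and 7 give a random inventory at most $c$ with expected sales $\beta y$. Its expected profit is at least
$$\beta r\cdot y-b\cdot c\ge(1-\delta)\Pi-\frac{B}{2\delta}-B=\Pi-\sqrt{2B\Pi}-B.\qquad∎$$

### 5.4. Nested Logit Choice

Consider a single nest with weights $v_i$ and dissimilarity parameter $1-\eta\in(0,1)$:
$$\phi(i,S)=\frac{v_iV(S)^{-\eta}}{1+V(S)^{1-\eta}},\qquad V(S)=\sum_{j\in S}v_j.$$

**Theorem 5.** *For every integer $L\ge2$, there is such an instance, with deterministic $T$ and $c=(1,\dots,1)$, in which*
$$f^{\rm LP}(c,T)\ge f^{\rm FP}(c,T)=L\qquad\text{and}\qquad f(x,T)\le4\ \text{ for all }x\le c.$$

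The proof is in Appendix D. Like the ranking example of SUS, it uses products that linger after the fluid process has sold them. Repeating this effect at $L$ scales defeats every attempt to withhold inventory.

## 6. Conclusion

Under Markov chain choice, fluid plans are reliable product by product, and the choice of initial inventory can replace assortment control at a small worst-case cost. Under nested logit choice, no constant guarantee holds uniformly over inventories.

Two questions remain open. For a fixed horizon and unit inventories, the best constant in Theorem 2 lies between $1/2$ and $1-1/e$. Also, Theorem 4 reduces DA with arbitrary demand to a deterministic problem, but we do not give an algorithm for that problem.

## Appendix A. Proof of Lemma 4

Raising an entry can only raise $\Phi$, so assume $\sum_lt_l=pT$. Put $a_l=t_l-p$, so that $\sum_la_l=0$. If all $a_l$ vanish, then $\Phi=0$. Otherwise both signs occur. Define
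$$M(w)=\prod_{l=1}^T\frac1{1-a_lw},\qquad\zeta(w)=\frac{w}{1+pw}.$$
The function $M$ has only real poles and is $O(|w|^{-2})$ at infinity. The map $\zeta$ preserves the upper half-plane $\mathbb H$. We use principal logarithms, and set $\log M=-\sum_l\log(1-a_lw)$.

**An integral formula.** The moment generating function of $\sum_la_lE_l-pE_0$ is $M(w)/(1+pw)$. For small $w_0>0$, Laplace inversion and conjugate symmetry give
$$\Phi=\frac1\pi\operatorname{Im}\int_{w_0}^{w_0+\mathrm i\infty}\frac{M(w)\,dw}{w(1+pw)}=\frac1\pi\operatorname{Im}\int_{w_0}^{w_0+\mathrm i\infty}M\,d\log\zeta.$$
Let $G$ be a primitive of $M'\log\zeta$ on $\mathbb H$. This integrand has at most a logarithmic singularity at $0$ and is $O(|w|^{-3})$ at infinity. So $G$ extends continuously to $[0,w_0]$ and to $\infty$. The integrand is real on $(0,w_0]$, so $\operatorname{Im}G(w_0)=\operatorname{Im}G(0)$. Integrating by parts, with a real boundary term, gives
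$$\pi\Phi=\operatorname{Im}G(0)-\operatorname{Im}G(\infty).\tag{8}$$

**A curve on which $M$ is real.** Write $w=u+\mathrm i\theta$ with $\theta>0$. Let $A(w)=\operatorname{Im}\log M(w)$ and $(\log M)'(w)=B_1+\mathrm iB_2$. Then
$$\frac{\partial A}{\partial u}=B_2=\sum_l\frac{a_l^2\,\theta}{|1-a_lw|^2}>0.$$
As $u\to\infty$, $A$ tends to $\pi\,\#\{l:a_l>0\}>0$. As $u\to-\infty$, it tends to $-\pi\,\#\{l:a_l<0\}<0$. Hence there is a unique $u(\theta)$ at which $A=0$, and it is smooth in $\theta$. Let $\gamma(\theta)=u(\theta)+\mathrm i\theta$.

Along $\gamma$, the function $M$ is real and positive. Differentiating $A=0$ gives $u'=-B_1/B_2$, and so
$$\frac{d}{d\theta}\log M(\gamma(\theta))=-\frac{B_1^2+B_2^2}{B_2}<0.$$
Clearly $\gamma(\theta)\to\infty$ as $\theta\to\infty$.

For fixed real $u$ near $0$, we have $A(u+\mathrm i\theta)/\theta\to(\log M)'(u)$ as $\theta\to0$. This limit has the sign of $u$, because $(\log M)'(0)=\sum_la_l=0$ and $(\log M)''>0$ near $0$. Therefore $\gamma(\theta)\to0$ as $\theta\to0$.

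Thus $M$ decreases from $1$ to $0$ along $\gamma$, and (8) becomes
$$\pi\Phi=\int_\gamma\arg\zeta\ (-dM).\tag{9}$$
The right side is an average of $\arg\zeta$.

**The angle is at most $\pi/2$.** We have $\operatorname{Re}\zeta(w)<0$ exactly in the open disc with diameter $[-1/p,0]$. On the upper boundary of this disc, $\zeta=\mathrm i\rho$ for some $\rho>0$. Since $1-a_lw=(1-t_l\zeta)/(1-p\zeta)$, at such a point
$$A(w)=\sum_l\arctan(t_l\rho)-T\arctan(p\rho)\le0,$$
by concavity of $\arctan$ on $[0,\infty)$.

Every point of the open disc in $\mathbb H$ lies to the left of a boundary point at the same height, so $A<0$ there. Hence $\gamma$ avoids the disc, and $\arg\zeta\le\pi/2$ along $\gamma$. By (9), $\Phi\le1/2$. ∎

## Appendix B. Proof of Lemma 5(3)

Keep product $i$ unlimited. Let $g_t(x)$ be its expected sales to $t$ customers when the other inventories are $x$. As in (5),
$$g_t(x)=tp_i-\sum_{k\ne i}h_{ki}\,\mathbb EY_k^\infty(x,t).$$
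Remove one unit of a product $j\ne i$ with $x_j\ge1$. By Lemma 1, no other product sells less, and the sales of $j$ fall by exactly $\mathbf 1\{Y_j^\infty(x,t)=x_j\}$. Therefore
$$0\le g_t(x-e_j)-g_t(x)\le h_{ji}\,\mathbb P\big(Y_j^\infty(x,t)=x_j\big).\tag{10}$$

**Randomness of choices.** Fix $X=X(s)$, and reveal the customers' choices one at a time. Given the past, compare the conditional mean of $D$ after choice $j$ with its value after choice $0$. Call the difference $\Delta_j$. Then $\Delta_0=0$ and $\Delta_i=1$, and (10) gives $0\le\Delta_j\le h_{ji}$ for the other products.

So each increment of the Doob martingale of $D$ has conditional variance at most
$$\sum_j\phi(j,S)\Delta_j^2\le\sum_j\phi(j,S)h_{ji}=p_i.$$
Hence $\operatorname{Var}(D\mid X)\le Tp_i=m_i$.

**Randomness of rounding.** Let $q_j$ be the probability that $s_j$ is rounded up. The differences in (10) lie in $[0,1]$, so each is at least its square. The Efron–Stein inequality gives
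$$\operatorname{Var}g_T(X)\le\sum_{j\ne i:\,q_j>0}q_jh_{ji}\,\mathbb P\big(Y_j^\infty=X_j\mid X_j=\lceil s_j\rceil\big)\le\sum_{j\ne i}h_{ji}\,\mathbb EY_j^\infty\le m_i.$$
The second inequality uses $\lceil s_j\rceil\ge1$, and the last uses (5). Adding the two contributions proves the claim. ∎

## Appendix C. Completion of the Proof of Lemma 7

**Correctness.** Suppose all estimates are accurate. We claim that $z(s)\le\beta y$ throughout. This holds initially because $z(s)\le s$.

When $s_i$ is raised, its true sales are at most $(1-\epsilon)\beta y_i$. By concavity, they grow by a factor of at most $1+\epsilon$. The sales of other products do not grow. This proves the claim.

At termination, each product either has $s_i=c_i$, in which case admissibility applies, or has $z_i(s)\ge(1-3\epsilon)\beta y_i$.

**Running time.** There are at most
$$1+\sum_{i:y_i>0}\big\lceil\log_{1+\epsilon}\big(c_i/(\beta y_i)\big)\big\rceil$$
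rounds. By (6), this is polynomial in the input size and $1/\epsilon$.

Let $w_i=\min\{\lceil c_i\rceil,m_i\}$. If $w_i=\lceil c_i\rceil$, estimate $z_i(s)$ by the simulated sales, which are at most $w_i$.

Otherwise use the unbiased estimator $\sum_{t\le T}\phi(i,S_t)\le p_iT$, where $S_t$ is the simulated assortment. Summing (1) over $t\ge1$ gives $\mathbb ET^2\le\mu+2\mu^2\le3\mu^2$.

In both cases the variance is at most $3w_i^2\le3n^2y_i^2/\epsilon^2$. So an average of $O(n^2/\epsilon^4)$ samples is accurate with probability at least $3/4$. Taking medians of logarithmically many such averages makes all estimates accurate with high probability. Each sample simulates $\mu$ customers in expectation. ∎

## Appendix D. Proof of Theorem 5

Set $\eta=1/(20L)$, $\theta=2^{-20L}$ and $M=(8L^2)^{20L}$. Then $\theta^{-\eta}=2$ and $M^\eta=8L^2$.

There are $L$ groups. Group $g$ has $n_g=M^{L+1-g}$ products, each with price $1/n_g$. Let
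$$\rho=\frac1{4n_1},\qquad V_g=(\rho n_g)^{1/(1-\eta)},\qquad T=\frac{4L}\rho.$$
Each product in group $g$ has weight $v_g=V_g/n_g$. Thus $v_gV_g^{-\eta}=\rho$, $V_1\le1/4$ and $V_{g+1}\le V_g/M$.

**The fluid process.** Once the groups before $g$ are exhausted, the total weight in stock is at most $2V_g\le1$. Each remaining product of group $g$ is then consumed at rate at least $\rho/4$. So everything is sold by time $T$, and $f^{\rm FP}(c,T)=L$. Fluid sales are feasible for the CDLP, which gives $f^{\rm LP}(c,T)\ge L$.

**The stochastic process.** Fix $x\le c$. Let $g$ be the first group in which at least $n_g/L$ products are stocked. If there is none, the revenue is at most $1$. Otherwise, groups $1,\dots,g$ together earn at most $2$.

Call a period *crowded* if at least $\theta n_g$ products of group $g$ are in stock. In a crowded period the total weight is at least $\theta V_g$. A product of group $l\ge g$ is then bought with probability at most
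$$v_l(\theta V_g)^{-\eta}=2\rho\,(V_l/V_g)^\eta.\tag{11}$$

Independently in each period, mark at most one initially stocked product of group $g$, each with probability $2\rho$. This is possible because $2\rho n_g\le1/2$. By (11), we can couple marks and choices so that, in crowded periods, a product of group $g$ is bought only when it is marked.

Let $U$ count the stocked products of group $g$ that are never marked. Since $(1-2\rho)^T\ge4^{-2\rho T}=2^{-16L}$,
$$\mathbb EU\ge2^{-16L}n_g/L\ge2\theta n_g.$$
The indicators that make up $U$ are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality,
$$\mathbb P(U<\theta n_g)\le\frac4{\mathbb EU}\le\frac2{\theta M}\le\frac1L.$$
If $U\ge\theta n_g$, then by induction all $T$ periods are crowded.

By (11), a product in a later group is therefore sold with probability at most
$$T\cdot\frac{2\rho}{8L^2}+\frac1L=\frac2L.$$
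The later groups earn at most $2$ in total. Hence $f(x,T)\le4$. ∎
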